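\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mJ{\mathcal{J}}
\def\mA{\mathcal{A}}
\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mP{\mathcal{P}}
\def\Uad{\mathcal{U}_{ad}}
\def\ou{\bar{u}}
\def\oy{\bar{y}}
\def\dist{\operatorname{dist}}
\def\tr{\operatorname{tr}}
\def\sd{\operatorname{sd}}

\begin{document}

\title{\bf Exact Asymptotics under White Noise\\ for Elliptic Bang-Bang Control Problems\\ with Attainable Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We consider a tracking problem without control cost for a semilinear elliptic equation in dimension $N\in\{2,3\}$, with smooth domain and coefficients and constant control bounds. The target is the state of a bang-bang control that switches on a smooth closed hypersurface inside the domain, and it is perturbed by Gaussian white noise of level $\sigma\to0$. The unperturbed adjoint state is zero, so the usual structural assumption fails. We prove that the perturbed adjoint state, divided by $\sigma^{6/(N+5)}$, converges in probability to a deterministic function. The limit solves a fourth-order variational problem with a singular surface energy, and its slope is positive on the whole switching set. In the interior of the domain, the optimal control is obtained to leading order in $L^1$ by displacing the switching set by an explicit Gaussian field. This field solves a Tikhonov problem whose weight is given by that slope. The $L^1$ error of the control has the exact order $\sigma^{3/(N+5)}$, and we find its constant on every interior neighborhood of the switching set.

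\section{Introduction}

This paper determines, to leading order, how a bang-bang optimal control responds to white noise in an attainable target. The unperturbed problem has no control cost and reads
\begin{equation}\label{P}
\begin{cases}
{\rm Minimize}\quad J(u)=\dfrac12\displaystyle\int_\Omega\big(y_u(x)-\oy(x)\big)^2dx\\[1mm]
{\rm subject\ to}\quad\alpha\le u(x)\le\beta\quad\mbox{for a.e.}\ x\in\Omega,
\end{cases}
\end{equation}
with the state $y_u$ given by
\begin{equation}\label{State}
\begin{cases}
\begin{aligned}
Ay+f(x,y)&=u\ &&\mbox{in}\ \Omega\\
y&=0&&\mbox{on}\ \Gamma.
\end{aligned}
\end{cases}
\end{equation}
Here $\Omega\subset\R^N$ with $N\in\{2,3\}$, the domain and the symmetric elliptic operator $A$ are smooth, $f$ is of class $C^2$ and nondecreasing in $y$, and $\alpha<\beta$ are constants. The target $\oy=y_{\ou}$ is the state of a control $\ou$ that jumps between $\alpha$ and $\beta$ across a smooth closed hypersurface $\Sigma\subset\Omega$. Thus $\ou$ is the unique solution of \eqref{P}.

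Qui and Wachsmuth \cite{QW} studied, for more general cost functionals, the perturbed problem
\begin{equation}\label{Pe}
\begin{cases}
{\rm Minimize}\quad\mJ(u,e)=J(u+e_y)+\langle e_J,y_{u+e_y}\rangle\\
{\rm subject\ to}\quad\alpha\le u(x)\le\beta\quad\mbox{for a.e.}\ x\in\Omega,
\end{cases}
\end{equation}
with $e=(e_J,e_y)$ small in $L^2(\Omega)^2$. They proved H\"older stability in $L^1(\Omega)$ under the second-order condition of Casas \cite{Cas} and the structural assumption
\begin{equation}\label{Struct}
\big|\{x\in\Omega:|\varphi_{\ou}(x)|\le\varepsilon\}\big|\le C\varepsilon^{\varkappa},\quad\forall\varepsilon>0,
\end{equation}
on the adjoint state. For \eqref{P} the second-order condition holds, but $\varphi_{\ou}=0$, so \eqref{Struct} fails for every $\varkappa>0$. This is the situation when a two-valued source is to be recovered from measurements of its state. Moreover, random measurement errors are usually not small in $L^2(\Omega)$. We therefore take
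\begin{equation}\label{Pert}
e_J=\lambda g_J-\sigma W,\qquad e_y=\lambda g_y,\qquad\lambda=\sigma^{6/(N+5)},
\end{equation}
where $W$ is Gaussian white noise, $\sigma\to0$, and $g_J\in H^1(\Omega)$, $g_y\in L^2(\Omega)$ are fixed. The main case is $g_J=g_y=0$, which is least squares with the data $\oy+\sigma W$. The other terms are deterministic perturbations of the size at which they compete with the noise.

Our main result is Theorem~\ref{ThmMain}. It shows that the problem regularizes itself, and it identifies the regularization. All limits are in probability.
\begin{itemize}
\item The rescaled adjoint state $\lambda^{-1}\varphi_\sigma$ converges uniformly to a \emph{deterministic} function $\Psi$. If $f=0$ and $g_J=g_y=0$, then $\Psi$ minimizes
$$\frac12\int_\Omega|Aw|^2dx+\int_\Sigma\kappa\,(\partial_\nu w)^{-(N-1)/3}d\xi$$
among the functions $w\in H^2\cap H^1_0$ with the signs prescribed by $\ou$. The weight $\kappa$ is explicit. By Theorem~\ref{ThmLimit}, the slope $\mu=\partial_\nu\Psi$ is positive everywhere on $\Sigma$. Hence, near $\Sigma$, the limit satisfies \eqref{Struct} with $\varkappa=1$.
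\item On interior subdomains, the optimal control $u_\sigma$ is to leading order in $L^1$ the control obtained by displacing $\Sigma$ by a Gaussian field of height $\lambda^{1/2}$ and correlation length $\lambda^{1/3}$. This field solves a linear Tikhonov problem with weight proportional to $\lambda\mu$, although \eqref{Pe} contains no Tikhonov term.
\item The error $\|u_\sigma-\ou\|_{L^1(\Omega)}$ has the exact order $\sigma^{3/(N+5)}$. On every interior neighborhood of $\Sigma$, the rescaled error converges to a constant given in terms of $\mu$. The error of the state has the exact order $\lambda\gg\sigma$, and we obtain its constant and its bias.
\end{itemize}

The mechanism is the following. Displacing $\Sigma$ by $h$ changes the control by a single layer proportional to $h$ and a double layer proportional to $h^2$. The single layer oscillates and fits the noise. The double layer has one sign, so it does not average out, and it creates the adjoint state $\lambda\Psi$. The slope of $\lambda\Psi$ in turn penalizes $h^2$. The optimality condition of the limit problem says that these two effects are in balance.

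The growth estimate that follows from \eqref{Struct} is the basis of the second-order analysis in \cite{CWW,QW}. Later work replaces \eqref{Struct} by joint growth conditions on the first and second variations \cite{DJV}, or obtains stability of the states alone \cite{CDJ}; see also \cite{FJ}. Dom\'inguez Corella and Wachsmuth \cite{DW} show that, for strict local minimizers, stability without a rate is equivalent to the bang-bang property. When the adjoint state has a nonzero gradient on $\Sigma$, Christof and Wachsmuth \cite{CW18,CW20} obtain no-gap second-order conditions and directional derivatives of the solution map. Our term $\int_\Sigma\mu h^2$ is their curvature term, with the difference that $\mu$ is now an unknown produced by the noise.

Box constraints have been used to recover binary functions \cite{Mao} and to regularize elliptic inverse problems \cite{HKR}, and Slawski and Hein \cite{SH} observed a self-regularizing effect of sign constraints in sparse regression. Minimax rates are known for the recovery of sets from direct observations \cite{MT} and, up to logarithms, for total variation estimators in linear inverse problems \cite{AM}. Two results are closer to ours. Chatterjee \cite{Cha} shows that the error of least squares over a convex set concentrates around an implicitly defined number. Thrampoulidis, Xu and Hassibi \cite{TXH} compute the exact error of the box relaxation for binary vectors observed through a random Gaussian matrix. We know of no earlier exact asymptotics for \eqref{Pe} with the perturbation \eqref{Pert}.

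\section{Preliminaries}

The following assumptions hold throughout.

\textbf{(A1)} $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary $\Gamma$. We have $Ay=-\operatorname{div}(\mathbf a\nabla y)$, where $\mathbf a\in C^\infty(\bar\Omega;\R^{N\times N})$ is symmetric and positive definite on $\bar\Omega$.

\textbf{(A2)} $f\in C^2(\bar\Omega\times\R)$ and $\partial_yf\ge0$.

\textbf{(A3)} $\Sigma\subset\Omega$ is a nonempty compact $C^\infty$ hypersurface without boundary, not necessarily connected. The set $\Omega\setminus\Sigma$ is the disjoint union of open sets $\Omega_+$ and $\Omega_-$ with $\Omega\cap\partial\Omega_\pm=\Sigma$. We have $\ou=\alpha$ on $\Omega_+$, $\ou=\beta$ on $\Omega_-$, and $\oy=y_{\ou}$.

\textbf{(A4)} The perturbation is given by \eqref{Pert} with $0<\sigma\le1$, $g_J\in H^1(\Omega)$ and $g_y\in L^2(\Omega)$. The noise $W$ is a centered Gaussian process on $L^2(\Omega)$ with $\E[W(\phi)W(\psi)]=(\phi,\psi)$.

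Here and below, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. We write $\Uad$ for the feasible set of \eqref{P} and put
$$H=H^2(\Omega)\cap H^1_0(\Omega),\qquad b=\beta-\alpha,\qquad n=N-1,\qquad r=n/3 .$$
Then
\begin{equation}\label{Scale}
\sigma^2=\lambda^{2+r},\qquad\mbox{and in particular}\quad\sigma=o(\lambda).
\end{equation}
Constants $C$ do not depend on $\sigma$ or on the control. We write $X_\sigma=O_P(t_\sigma)$ if $X_\sigma/t_\sigma$ is bounded in probability as $\sigma\to0$, and $X_\sigma=o_P(t_\sigma)$ if it tends to zero in probability. The standard deviation is denoted by $\sd$.

Let $\chi=\pm1$ on $\Omega_\pm$ and $d=\dist(\cdot,\Sigma\cup\Gamma)$. A control $u$ is feasible if and only if $0\le\chi(u-\ou)\le b$. Let $\nu$ be the unit normal of $\Sigma$ pointing into $\Omega_+$, and let $d\xi$ be the surface measure. Near $\Sigma$ we write $x=\xi+t\nu(\xi)$, so that $dx=j(\xi,t)\,d\xi\,dt$ with $j(\xi,0)=1$, and we set $\tau=\int_0^tj(\xi,t')dt'$. This gives smooth coordinates $(\xi,\tau)$ on a neighborhood $V=\Sigma\times(-\tau_0,\tau_0)\Subset\Omega$ with
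$$dx=d\xi\,d\tau,\qquad\partial_\tau=\partial_\nu\ \mbox{on}\ \Sigma,\qquad d/2\le|\tau|\le2d .$$
For $h\in C(\Sigma)$ with $\|h\|_\infty<\tau_0$, the control with displaced switching set is
$$u^h=\alpha\ \mbox{on}\ V\cap\{\tau>h(\xi)\},\qquad u^h=\beta\ \mbox{on}\ V\cap\{\tau<h(\xi)\},\qquad u^h=\ou\ \mbox{on}\ \Omega\setminus V.$$
For larger $h$ we put $u^h=\ou$.

We use the standard theory of \eqref{State}; see \cite[Chapter~4]{Tro} and \cite{GT}. The states $y_{u+e_y}$, $u\in\Uad$, are bounded in $H\subset C(\bar\Omega)$ and depend weakly continuously on $u$. Since $\oy\in C^1(\bar\Omega)$, the function $c=\partial_yf(\cdot,\oy)\ge0$ is Lipschitz. We set
$$\mA=A+c,\qquad S=\mA^{-1},\qquad G=A^{-1},\qquad g=g_J+Sg_y\in H^1(\Omega).$$
For $0\le\tilde c\le C$, the operators $(A+\tilde c)^{-1}$ are self-adjoint and uniformly bounded from $L^2(\Omega)$ to $H\subset L^\infty(\Omega)$. Hence they are Hilbert--Schmidt on $L^2(\Omega)$ and, by duality, bounded from $L^1(\Omega)$ to $L^2(\Omega)$.

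Define $G_x\in L^2(\Omega)$ by $(G_x,\phi)=(G\phi)(x)$. The embedding $H\subset C^{0,\gamma}(\bar\Omega)$ gives
\begin{equation}\label{Green}
\|G_x-G_{x'}\|\le C|x-x'|^\gamma,\quad\gamma=1-\frac n4,\qquad G_x=0\ \mbox{for}\ x\in\Gamma.
\end{equation}
By Kolmogorov's continuity theorem, $Z(x)=W(G_x)$ has a version in $C^{0,1/4}(\bar\Omega)$. The pairing in \eqref{Pe} is defined for all $y\in H$ simultaneously by
$$\langle e_J,y\rangle=\lambda(g_J,y)-\sigma(Z,Ay).$$
For each fixed $y\in H$ we have $(Z,Ay)=W(y)$ almost surely.

We shall use the elementary argument of \cite[Proposition~3.2]{QW} in the following form. Suppose that $|w|\le b$ and $\psi\ge0$ on a set $M$, and that $|M\cap\{\psi\le t\}|\le C_0t$ for all $t>0$. Then $\|w\|_{L^1(M)}\le bC_0t+t^{-1}\int_M\psi|w|$, and optimization in $t$ gives
\begin{equation}\label{Bath}
\|w\|_{L^1(M)}^2\le4bC_0\int_M\psi|w|\,dx .
\end{equation}

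\begin{Lemma}\label{LemDet}
Let $u\in\Uad$, $v=u-\ou$ and $y=y_{u+e_y}-\oy$. Then
\begin{gather}
\|v\|^2_{L^1(\Omega)}\le C\int_\Omega d\,|v|\,dx\le C'\|Sv\|,\label{Cond}\\
C^{-1}(\lambda+\|Sv\|)\le\lambda+\|y\|\le C(\lambda+\|Sv\|),\label{Equiv}\\
\|y-Sv-\lambda Sg_y\|\le C(\lambda+\|Sv\|)^2,\qquad\|Ay-v\|\le C(\lambda+\|Sv\|).\label{Lin}
\end{gather}
\end{Lemma}

\begin{proof}
By a partition of unity, there is $w_0\in C^\infty(\bar\Omega)\cap H$ with $\chi w_0\ge d$. Then $\int d|v|\le\int w_0v=(\mA w_0,Sv)$. Together with \eqref{Bath}, this proves \eqref{Cond}.

By the mean value theorem, $(A+\tilde c)y=v+\lambda g_y$ with $0\le\tilde c\le C$ and $|\tilde c-c|\le C|y|$. For $z=S(v+\lambda g_y)$ it follows that
$$y-z=S\big((c-\tilde c)y\big)=(A+\tilde c)^{-1}\big((c-\tilde c)z\big).$$
Thus $\|y-z\|\le C\min\{\|y\|,\|z\|,\|y\|^2\}$, where the last bound uses $S:L^1\to L^2$. This and $Ay-v=\lambda g_y-\tilde cy$ give \eqref{Equiv} and \eqref{Lin}.
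\end{proof}

\section{The limit problem for the adjoint state}

The possible adjoint states of $\ou$ form the closed convex cone
$$\mC=\{w\in H:\chi w\ge0\ \mbox{in}\ \Omega\setminus\Sigma\}.$$
Every $w\in\mC$ vanishes on $\Sigma$. Its normal derivative is the limit of $w(\cdot,\tau)/\tau$ in $L^2(\Sigma)$, so it is nonnegative. For $w\in\mC$ we define
\begin{equation}\label{Energy}
\mE(w)=\frac12\|\mA w-g\|^2+\int_\Sigma\kappa\,(\partial_\nu w)^{-r}d\xi,\qquad
\kappa=\frac{(b/4)^r}{3\sqrt3\,n}\;\frac{(\mathbf a\nu\cdot\nu)^{(1-r)/2}}{(\det\mathbf a)^{1/2}},
\end{equation}
with $0^{-r}=\infty$.

\begin{Theorem}\label{ThmLimit}
Under {\rm\textbf{(A1)}--\textbf{(A4)}}, the functional $\mE$ has a unique minimizer $\Psi$ in $\mC$. Its slope $\mu=\partial_\nu\Psi$ belongs to $C^{0,1/2}(\Sigma)$, and $\min_\Sigma\mu>0$. Moreover, $|\Psi|\ge c_0d$ in a neighborhood of $\Sigma$ for some $c_0>0$.
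\end{Theorem}

\begin{proof}
The functional is strongly convex on $\mC$ and lower semicontinuous by Fatou's lemma. It is finite at the function $w_0$ from the proof of Lemma~\ref{LemDet}. So a unique minimizer exists.

For $w\in\mC$ of finite energy, put $\Phi(w)=\big(w,(\partial_\nu w)^{-r/2}\big)\in H\times L^2(\Sigma)$. For $t_1,t_2>0$ we have
$$\Big(\frac{t_1+t_2}2\Big)^{-r}\le(t_1t_2)^{-r/2}=\frac12t_1^{-r}+\frac12t_2^{-r}-\frac12\big(t_1^{-r/2}-t_2^{-r/2}\big)^2 .$$
Therefore $\mE(\Psi)\le\mE\big((\Psi+w)/2\big)$ implies
\begin{equation}\label{Convex}
\|\Phi(w)-\Phi(\Psi)\|^2_{H\times L^2(\Sigma)}\le C\big(\mE(w)-\mE(\Psi)\big).
\end{equation}

We now take tangential difference quotients. Let $X$ be a smooth vector field on $\Sigma$ with flow $\phi_t$. Let $\vartheta\in C_c^\infty(-\tau_0,\tau_0)$ equal $1$ on $I=(-\tau_0/2,\tau_0/2)$. Define $\Theta_t(\xi,\tau)=(\phi_{t\vartheta(\tau)}(\xi),\tau)$ on $V$, and extend it by the identity. Composition with $\Theta_t$ maps $\mC$ onto itself, and $\partial_\nu(w\circ\Theta_t)=(\partial_\nu w)\circ\phi_t$. Hence $\Psi_t=\Psi\circ\Theta_{-t}$ minimizes $\mE_t(w)=\mE(w\circ\Theta_t)$ over $\mC$. A change of variables gives
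$$\mE_t(w)=\frac12\int_\Omega\big(A_tw+(c\circ\Theta_{-t})w-g\circ\Theta_{-t}\big)^2j_t\,dx+\int_\Sigma\kappa_t(\partial_\nu w)^{-r}d\xi .$$
Here the coefficients of $A_t-A$ and the functions $j_t-1$, $\kappa_t-\kappa$ and $c\circ\Theta_{-t}-c$ are uniformly $O(|t|)$. Also $\|g\circ\Theta_{-t}-g\|\le C|t|$, because $g\in H^1(\Omega)$. Thus $(\mE-\mE_t)(w)$ is a polynomial of degree two in $\Phi(w)$ whose linear and quadratic parts have norm $O(|t|)$. Since $\mE_t(\Psi_t)\le\mE_t(\Psi)$ and $\Phi(\Psi_t)$ is bounded for $|t|\le1$, we get
$$\mE(\Psi_t)-\mE(\Psi)\le(\mE-\mE_t)(\Psi_t)-(\mE-\mE_t)(\Psi)\le C|t|\,\|\Phi(\Psi_t)-\Phi(\Psi)\|_{H\times L^2(\Sigma)}.$$
By \eqref{Convex}, the last norm is $O(|t|)$. Consequently $X\Psi\in H^2(\Sigma\times I)$ and $X(\mu^{-r/2})\in L^2(\Sigma)$ for every $X$.

In particular, $\partial_\tau\Psi$ and its tangential derivatives lie in $H^1(\Sigma\times I)$. By the trace theorem, $\tau\mapsto\partial_\tau\Psi(\cdot,\tau)$ is continuous with values in $H^{3/2}(\Sigma)$. As $n\le2$, we have
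$$H^{3/2}(\Sigma)\subset C^{0,1/2}(\Sigma)\qquad\mbox{and}\qquad\mu^{-r/2}\in H^1(\Sigma)\subset L^{12}(\Sigma).$$
If $\mu(\xi_0)=0$, then $\mu(\xi)^{-r/2}\ge C^{-1}|\xi-\xi_0|^{-n/12}$, which is not in $L^{12}(\Sigma)$. So $\mu>0$ on $\Sigma$. The last assertion follows from the continuity of $\partial_\tau\Psi$.
\end{proof}

From now on, $\Psi$ and $\mu$ are as in Theorem~\ref{ThmLimit}. We define $\theta\in C(\Sigma)$ and $z_\theta\in L^2(\Omega)$ by
\begin{equation}\label{Theta}
\theta=\frac{2r\kappa}{b}\,\mu^{-1-r},\qquad(z_\theta,\mA w)=\frac b2\int_\Sigma\theta\,\partial_\nu w\,d\xi,\quad\forall w\in H.
\end{equation}
The function $\theta$ will be the limiting variance of the displacement. The next lemma states the optimality condition for $\Psi$ in the form that we need.

\begin{Lemma}\label{LemOpt}
For every $\varepsilon>0$ there is $\zeta\in C_c^\infty(\Omega\setminus\Sigma)$ with $\zeta\ge0$ and
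$$\|S(\chi\zeta)+z_\theta+g-\mA\Psi\|\le\varepsilon,\qquad\int_\Omega|\Psi|\zeta\,dx\le\varepsilon .$$
\end{Lemma}

\begin{proof}
Put $F=\mA\Psi-g-z_\theta$. Since $\min\mu>0$, we may differentiate $\mE(\Psi+tw)$ at $t=0^+$ for $w\in\mC$, and $\mE(t\Psi)$ at $t=1$. This gives
$$(F,\mA w)\ge0,\quad\forall w\in\mC,\qquad(F,\mA\Psi)=0 .$$
Suppose that $F$ is not in the $L^2$ closure of the convex cone of all $S(\chi\zeta)$ with $\zeta$ nonnegative and in $C_c^\infty(\Omega\setminus\Sigma)$. By separation, there is $w\in H$ with $(F,\mA w)<0$ and $\int\chi\zeta w=(S(\chi\zeta),\mA w)\ge0$ for all such $\zeta$. Then $w\in\mC$, a contradiction. Hence $S(\chi\zeta_i)\to F$ for some sequence $\zeta_i$, and $\int|\Psi|\zeta_i=(S(\chi\zeta_i),\mA\Psi)\to0$.
\end{proof}

\section{Asymptotics for bang-bang control problems}

\subsection{Solutions and KKT points of perturbed problems}

For $u\in\Uad$ put $c_u=\partial_yf(\cdot,y_{u+e_y})$. The adjoint equation of \eqref{Pe} is $(A+c_u)\varphi=y_{u+e_y}-\oy+e_J$. Its solution is the continuous function
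\begin{equation}\label{Adj}
\varphi=w-\sigma Z,\qquad w\in H,\qquad(A+c_u)w=y_{u+e_y}-\oy+\lambda g_J+\sigma c_uZ .
\end{equation}
We call $u$ a \emph{KKT point} if $(\varphi,u'-u)\ge0$ for all $u'\in\Uad$.

\begin{Theorem}\label{ThmEx}
Under {\rm\textbf{(A1)}--\textbf{(A4)}}, there is a constant $\varrho>0$ such that the following holds almost surely. Problem \eqref{Pe} has a global solution, every global solution is a KKT point, and every KKT point is bang-bang. If $\lambda+\sigma\|Z\|_\infty\le\varrho$, then any KKT point $u$ with $\|u-\ou\|_{L^1(\Omega)}\le\varrho$ is the unique global solution.
\end{Theorem}

\begin{proof}
The functional $\mJ(\cdot,e)$ is weakly continuous on the weakly compact set $\Uad$, so a solution exists. Let $u,u'\in\Uad$ and $\tilde y=y_{u'+e_y}-y_{u+e_y}$. Then $(A+c_u)\tilde y=u'-u-\rho$ with $|\rho|\le C_f\tilde y^2$. By \eqref{Adj},
\begin{equation}\label{Incr}
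\mJ(u',e)-\mJ(u,e)=(\varphi,u'-u)+\frac12\|\tilde y\|^2-(\varphi,\rho).
\end{equation}
Since $\|\tilde y\|\le C\|u'-u\|$, solutions are KKT points. Conversely, \eqref{Incr} shows that a KKT point with $C_f\|\varphi\|_\infty<1/2$ is the unique solution; this type of argument is from \cite{ADH}. As $\|\varphi\|_\infty\le C(\|u-\ou\|_{L^1(\Omega)}+\lambda+\sigma\|Z\|_\infty)$, the last assertion follows.

For the bang-bang property it suffices to prove that, almost surely, $M=\{Z=w\}$ is a null set for every $w\in H$. Let $\delta_t^2$ be the centered second difference with step $t\mathbf e_1$, and let $\dist(x,\Gamma)>t$. Choose $\phi\in C_c^\infty(B_t(x))$ with $\phi(x)=1$ and $\|A\phi\|\le Ct^{N/2-2}$. Then $(\delta_t^2G_x,A\phi)=-2$, so $\sd\delta^2_tZ(x)\ge t/C$ for $t\le1$. Hence the set
$$M_t=\{x:\dist(x,\Gamma)>t,\ |\delta_t^2Z(x)|\le t^{3/2}\}$$
satisfies $\E|M_t|\le Ct^{1/2}$, and $|M_t|\to0$ almost surely along $t=2^{-i}$. For $w\in H$, extended to a function in $H^2(\R^N)$, Chebyshev's inequality gives $|\{|\delta_t^2w|>t^{3/2}\}|=O(t)$. These two sets and a boundary strip of width $t$ cover $M\cap(M+t\mathbf e_1)\cap(M-t\mathbf e_1)$, whose measure tends to $|M|$. Thus $|M|=0$.
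\end{proof}

\subsection{The limit theorem}

Since $\Uad$ is compact and metrizable in the weak topology, we can choose a global solution $u_\sigma$ of \eqref{Pe} that depends measurably on $Z$. Let $y_\sigma=y_{u_\sigma+e_y}$, and let $\varphi_\sigma$ be its adjoint state. The covariance operator of $Z|_\Sigma$ is
$$K\phi(\xi)=\int_\Sigma(G_\xi,G_{\xi'})\,\phi(\xi')\,d\xi' .$$
As $K\ge0$ and $\min\mu>0$, the linear equation
\begin{equation}\label{Tikh}
(\lambda\mu+bK)h_\sigma=\sigma Z\quad\mbox{on}\ \Sigma
\end{equation}
defines a continuous centered Gaussian field $h_\sigma$. For $k\ne0$ and $z$ in the tangent space $T_\xi\Sigma$, put
$$s(\xi,k)=\frac1{2\pi}\int_\R\big(\mathbf a(\xi)(k+t\nu)\cdot(k+t\nu)\big)^{-2}dt,\qquad\xi_z=\exp_\xi(\lambda^{1/3}z).$$
For $A=-\Delta$ we have $s=1/(4|k|^3)$.

\begin{Theorem}\label{ThmMain}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold, and recall that $\lambda=\sigma^{6/(N+5)}$. As $\sigma\to0$ the following statements hold, with random quantities converging in probability.
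\begin{enumerate}
\item[\rm(i)] $\|\lambda^{-1}\varphi_\sigma-\Psi\|_{L^\infty(\Omega)}\to0$.
\item[\rm(ii)] $\|u_\sigma-\ou\|_{L^1(\Omega)}=O_P(\lambda^{1/2})$. For every open set $\omega$ with $\Sigma\subset\omega\Subset\Omega$,
$$\lambda^{-1/2}\|u_\sigma-u^{h_\sigma}\|_{L^1(\omega)}\to0,\qquad
\lambda^{-1/2}\|u_\sigma-\ou\|_{L^1(\omega)}\to b\sqrt{\frac2\pi}\int_\Sigma\sqrt\theta\,d\xi .$$
If $|\Psi|\ge c_1d$ near $\Gamma$ for some $c_1>0$, both limits also hold with $\omega=\Omega$.
\item[\rm(iii)] Uniformly for $\xi\in\Sigma$ and bounded $z,z'\in T_\xi\Sigma$,
$$\lambda^{-1}\E\big[h_\sigma(\xi_z)h_\sigma(\xi_{z'})\big]\to\frac1{(2\pi)^n}\int_{T_\xi\Sigma}\frac{s(\xi,k)\,\cos\big(k\cdot(z-z')\big)}{\big(\mu(\xi)+b\,s(\xi,k)\big)^2}\,dk .$$
For $z=z'$ the limit equals $\theta(\xi)$.
\item[\rm(iv)] $\lambda^{-1}(y_\sigma-\oy,\phi)\to(\mA\Psi-g_J,\phi)$ for every $\phi\in L^2(\Omega)$, and
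$$\lambda^{-2}\|y_\sigma-\oy\|^2\to\|\mA\Psi-g_J\|^2+2(1-r)\int_\Sigma\kappa\mu^{-r}d\xi .$$
\end{enumerate}
\end{Theorem}

\begin{Remark}
Let $Y_h=b\int_\Sigma h(\xi)G_\xi\,d\xi$ be the potential of the single layer $bh$. Equation \eqref{Tikh} is the optimality condition of the Tikhonov problem
$$\min_h\ \frac12\|Y_h\|^2-\sigma W(Y_h)+\frac{b\lambda}2\int_\Sigma\mu h^2d\xi,\qquad W(Y_h)=b\int_\Sigma Zh\,d\xi .$$
By (ii) and Theorem~\ref{ThmEx}, with probability tending to one $u_\sigma$ is the unique solution of \eqref{Pe} and the only KKT point in a fixed $L^1$ neighborhood of $\ou$. It is bang-bang. So for $g_J=g_y=0$ it is also the maximum likelihood estimator of $\Omega_-$ among all measurable subsets of $\Omega$. In this case the bias $\mA\Psi$ in (iv) is not zero, since $\mu>0$.
\end{Remark}

To prove Theorem~\ref{ThmMain} we construct an approximate solution of the optimality system. As in homogenization, the approximate adjoint state is the sum of a slow part $\lambda\Psi$ and an oscillating corrector. Put $m=b/\mu$ and
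$$T\phi=m^{1/2}(G\phi)|_\Sigma,\qquad R=(I+\lambda^{-1}T^*T)^{-1},\qquad B=I-R=\lambda^{-1}RT^*T .$$
The operator $T:L^2(\Omega)\to L^2(\Sigma)$ is Hilbert--Schmidt, and
\begin{equation}\label{Contr}
0\le R\le I,\qquad0\le B\le I,\qquad\|TR^{1/2}\|^2_{\rm op}\le\lambda .
\end{equation}
Since $B$ is Hilbert--Schmidt, $(BW,\phi)=W(B\phi)$ defines a random element $BW$ of $L^2(\Omega)$. We set
$$q=\sigma GBW\in H,\qquad\eta=\sigma Z-q,\qquad h=\frac{\eta|_\Sigma}{\lambda\mu},\qquad p=\lambda\Psi+q .$$
Then $\eta(x)=\sigma W(RG_x)$. From $T^*TAw=\int_\Sigma m(\xi)w(\xi)G_\xi\,d\xi$ we obtain, almost surely,
\begin{equation}\label{Single}
(Aq,Aw)=\lambda^{-1}\int_\Sigma m\eta w\,d\xi=b\int_\Sigma hw\,d\xi,\quad\forall w\in H.
\end{equation}
The choice $Aw=G_\xi$ gives $q=bKh$ on $\Sigma$. Hence $h=h_\sigma$. Finally, let
$$v_h=u^h-\ou,\quad\tau_\sigma=\lambda^{12/25},\quad V_\sigma=\{|\tau|<\tau_\sigma\},\quad\Gamma_\sigma=\{x\in\Omega:\dist(x,\Gamma)<\tau_\sigma\}.$$
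Four lemmas describe these objects.

\begin{Lemma}\label{LemWeyl}
Statement {\rm(iii)} of Theorem~\ref{ThmMain} holds, and
$$\lambda^r\tr B^2\to2(1-r)\int_\Sigma\kappa\mu^{-r}d\xi .$$
\end{Lemma}

\begin{proof}
The construction makes sense for any positive $\mu\in C(\Sigma)$. We prove the lemma in this generality, with $\theta$ given by \eqref{Theta}.

\emph{Step 1: the symbol of $K$.} On $\Omega\times\Omega$, the kernel $(G_x,G_{x'})$ of $G^2$ differs by a smooth function from the kernel of a parametrix of $A^2$. The parametrix is a classical pseudodifferential operator of order $-4$. In a chart that flattens $\Sigma$, restricting its kernel to $\Sigma\times\Sigma$ amounts to integrating its symbol over the normal frequency and dividing by $2\pi$. So $K$ is classical of order $-3$ with principal symbol $s$.

Write $\mathbf a(k+t\nu)\cdot(k+t\nu)=a_\nu(t-t_0)^2+Q(k)$, where $a_\nu=\mathbf a\nu\cdot\nu$. The quadratic form $Q$ has determinant $\det\mathbf a/a_\nu$, and $s=\frac14a_\nu^{-1/2}Q(k)^{-3/2}$. For $n\in\{1,2\}$ this yields
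\begin{equation}\label{Vol}
(2\pi)^{-n}\big|\{k:(ms)^{-1}\le t\}\big|=\frac{a_\nu^{(1-r)/2}}{\pi n^2(\det\mathbf a)^{1/2}}\Big(\frac{mt}4\Big)^r=\frac{\sqrt3}{\pi r}\,\kappa\mu^{-r}t^r .
\end{equation}

\emph{Step 2: smooth $\mu$.} The operator $TT^*=m^{1/2}Km^{1/2}$ is elliptic. It is injective because $T$ has dense range. Its inverse $P$ is a positive self-adjoint elliptic operator of order $3$ with principal symbol $(ms)^{-1}$. Let $\Lambda_i$ be its eigenvalues and $\phi_i$ real orthonormal eigenfunctions. By \cite{See}, $P^{1/3}$ is a classical elliptic operator of order one. H\"ormander's local Weyl law \cite[Section~4]{Hor} for this operator gives, for each $t>0$,
$$\lambda^r\sum_{\lambda\Lambda_i\le t}\phi_i(\xi_z)\phi_i(\xi_{z'})\to(2\pi)^{-n}\int_{\{(ms)^{-1}\le t\}}\cos\big(k\cdot(z-z')\big)dk,$$
uniformly in $\xi$ and bounded $z,z'$. It also bounds the absolute value of the left side by $Ct^r$. Let $F$ be one of
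$$F_1(t)=\frac1{1+t},\qquad F_2(t)=\frac t{(1+t)^2},\qquad F_3(t)=\frac1{(1+t)^2}.$$
We integrate against $-F'(t)dt$. Since $r<1$, dominated convergence gives, with the same uniformity,
\begin{equation}\label{Weyl}
\lambda^r\sum_iF(\lambda\Lambda_i)\phi_i(\xi_z)\phi_i(\xi_{z'})\to(2\pi)^{-n}\int F\Big(\frac1{ms}\Big)\cos\big(k\cdot(z-z')\big)dk .
\end{equation}
We have $\int_0^\infty F_1\,d(t^r)=\pi r/\sin(\pi r)=2\pi r/\sqrt3$. The integrals of $F_2$ and $F_3$ are $r$ and $1-r$ times this number. By \eqref{Vol}, for $z=z'$ the three limits in \eqref{Weyl} are
\begin{equation}\label{Three}
2\kappa\mu^{-r},\qquad2r\kappa\mu^{-r},\qquad2(1-r)\kappa\mu^{-r}.
\end{equation}

The functions $\psi_i=\Lambda_i^{1/2}T^*\phi_i$ form an orthonormal basis of $(\ker T)^\perp$, and $B\psi_i=F_1(\lambda\Lambda_i)\psi_i$. For $\xi\in\Sigma$ we have $G_\xi\perp\ker T$ and $(G_\xi,\psi_i)=(m(\xi)\Lambda_i)^{-1/2}\phi_i(\xi)$. Therefore
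\begin{gather*}
(RG_\xi,RG_{\xi'})=\frac{\lambda}{\sqrt{m(\xi)m(\xi')}}\sum_iF_2(\lambda\Lambda_i)\phi_i(\xi)\phi_i(\xi'),\\
\|R^{1/2}G_\xi\|^2=\frac\lambda{m(\xi)}\sum_iF_1(\lambda\Lambda_i)\phi_i(\xi)^2,\qquad\tr B^2=\sum_iF_3(\lambda\Lambda_i).
\end{gather*}
By \eqref{Scale},
\begin{equation}\label{Cov}
\lambda^{-1}\E[h(\xi)h(\xi')]=\frac{\lambda^{r-1}(RG_\xi,RG_{\xi'})}{\mu(\xi)\mu(\xi')}.
\end{equation}
Since $F_2(1/(ms))=b\mu s/(\mu+bs)^2$, both assertions follow from \eqref{Weyl} and \eqref{Three}.

\emph{Step 3: continuous $\mu$.} Given $\varepsilon\in(0,1)$, choose a smooth $m'>0$ with $|m-m'|\le\varepsilon\sqrt{mm'}$. Let $T'$ and $R'$ be the corresponding operators. Then
$$R-R'=\lambda^{-1}RT^*\,\frac{m'-m}{\sqrt{mm'}}\,T'R' .$$
By \eqref{Contr} and Step~2, for small $\sigma$ and all $\xi\in\Sigma$,
$$\|(R-R')G_\xi\|\le\varepsilon\|(R')^{1/2}G_\xi\|\le C\varepsilon\lambda^{(1-r)/2},$$
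with $C$ independent of $\varepsilon$. The limit in (iii) depends continuously on $\mu$, so (iii) follows from \eqref{Cov}. The eigenvalues of $T^*T$, and hence $\tr B^2$, increase with $m$. Enclosing $m$ between two nearby smooth functions gives the limit of the trace.
\end{proof}

\begin{Lemma}\label{LemLLN}
The following statements hold, with convergence in probability.
\begin{enumerate}
\item[\rm(a)] $\|\eta\|_\infty=O_P(\sigma)$, $\|h\|_{L^\ell(\Sigma)}=O_P(\lambda^{1/2})$ for every $\ell<\infty$, and $\|h\|_\infty=o_P(\tau_\sigma)$.
\item[\rm(b)] $\lambda^{-1}h^2\to\theta$ in $H^{-1/2}(\Sigma)$, and $\lambda^{-1/2}\int_\Sigma|h|\to\sqrt{2/\pi}\int_\Sigma\sqrt\theta$.
\item[\rm(c)] $\lambda^{-2}\|Aq\|^2\to2(1-r)\int_\Sigma\kappa\mu^{-r}$, and $\|LAq\|=O_P(\sigma)$ for every Hilbert--Schmidt operator $L$ on $L^2(\Omega)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) By \eqref{Green}, \eqref{Contr} and Lemma~\ref{LemWeyl},
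\begin{equation}\label{Eta}
\sd\big(\eta(x)-\eta(x')\big)\le C\sigma|x-x'|^\gamma,\qquad\eta=0\ \mbox{on}\ \Gamma,\qquad\sd\eta\le C\lambda^{3/2}\ \mbox{on}\ \Sigma .
\end{equation}
Kolmogorov's theorem gives $\|\eta\|_{C^{0,1/4}}=O_P(\sigma)$. By Theorem~\ref{ThmLimit}, it follows that $\|h\|_{C^{0,1/4}}=O_P(1)$. The $L^\ell$ bounds hold because $h$ is Gaussian with $\sd h\le C\lambda^{1/2}$. The last claim follows, for large $\ell$, from
\begin{equation}\label{Interp}
\|h\|_\infty\le C_\ell\|h\|_{L^\ell}^{\vartheta}\|h\|_{C^{0,1/4}}^{1-\vartheta},\qquad\vartheta=\frac\ell{\ell+4n}.
\end{equation}

(b) The variance of $X=\lambda^{-1/2}h$ tends uniformly to $\theta>0$. The covariance operator of $X$ on $L^2(\Sigma)$ thus has bounded trace. Its norm is at most $C\sigma^2\lambda^{-3}\|TR\|_{\rm op}^2\le C\lambda^r$. So its Hilbert--Schmidt norm tends to zero, and the correlation $\operatorname{cor}(\xi,\xi')$ of $X(\xi)$ and $X(\xi')$ tends to zero in $L^2(\Sigma\times\Sigma)$. Let $F(t)=t^2$ or $F(t)=|t|$. Expansion in Hermite polynomials (Gebelein's inequality) gives
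$$\big|\operatorname{Cov}\big(F(X(\xi)),F(X(\xi'))\big)\big|\le|\operatorname{cor}(\xi,\xi')|\,\sd F(X(\xi))\,\sd F(X(\xi')).$$
Hence the variance of $\int_\Sigma F(X)\phi$ tends to zero for every $\phi\in C(\Sigma)$. This proves the second claim, and it shows that $\int_\Sigma(X^2-\theta)\phi\to0$. The first claim follows because $\|X^2\|_{L^2(\Sigma)}=O_P(1)$ and $L^2(\Sigma)$ is compactly embedded in $H^{-1/2}(\Sigma)$.

(c) We have $Aq=\sigma BW$. The mean of $\|Aq\|^2$ is $\sigma^2\tr B^2=\lambda^{2+r}\tr B^2$. Its variance is $2\sigma^4\tr B^4\le C\sigma^2\lambda^2=o(\lambda^4)$. Now use Lemma~\ref{LemWeyl}. Finally, $\E\|LAq\|^2=\sigma^2\|LB\|^2_{\rm HS}\le\sigma^2\|L\|^2_{\rm HS}$.
\end{proof}

The next lemma splits the displacement into its single and double layers.

\begin{Lemma}\label{LemLayer}
We have $\|Sv_h-\mA q-\lambda z_\theta\|=o_P(\lambda)$.
\end{Lemma}

\begin{proof}
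By Lemma~\ref{LemLLN}(a) we may assume $\|h\|_\infty<\tau_0$. Let $w\in H$ with $\|\mA w\|\le1$. For almost every $\xi$,
\begin{equation}\label{Taylor}
|w(\xi,\tau)-w(\xi,0)-\tau\partial_\nu w(\xi)|\le|\tau|^{3/2}\|\partial_\tau^2w(\xi,\cdot)\|_{L^2(-\tau_0,\tau_0)}.
\end{equation}
It follows that
$$(Sv_h,\mA w)=b\int_\Sigma\int_0^{h(\xi)}w\,d\tau\,d\xi=b\int_\Sigma hw\,d\xi+\frac b2\int_\Sigma h^2\partial_\nu w\,d\xi+O\big(\|h\|_{L^5(\Sigma)}^{5/2}\big).$$
The remainder is $O_P(\lambda^{5/4})$. Since $\partial_\nu w$ is bounded in $H^{1/2}(\Sigma)$, Lemma~\ref{LemLLN}(b) shows that the second term is $\lambda(z_\theta,\mA w)+o_P(\lambda)$. By \eqref{Single}, the first term is
$$(Aq,Aw)=(\mA q,\mA w)-\big((cG+Sc)Aq,\mA w\big)=(\mA q,\mA w)+O_P(\sigma),$$
where we used Lemma~\ref{LemLLN}(c). All error bounds are uniform in $w$.
\end{proof}

For $v\in\Uad-\ou$ we define the nonnegative quantity
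$$\mP(v)=\lambda\int_{V_\sigma}\mu(\xi)\,|\tau-h(\xi)|\,|v-v_h|\,dx+\lambda\int_{\Omega\setminus V_\sigma}|\Psi||v|\,dx .$$
The last lemma expands the noise term for all feasible controls at once, whatever the shape of their switching sets.

\begin{Lemma}\label{LemNoise}
There are random variables $\varepsilon_\sigma=o_P(1)$ such that, on the event $\|h\|_\infty<\tau_\sigma$ and for all $v\in\Uad-\ou$,
$$\Big|\sigma(Z,v)-(\mA p,Sv)+\mP(v)-\frac{b\lambda}2\int_\Sigma\mu h^2d\xi\Big|\le\varepsilon_\sigma\lambda\big(\lambda+\|Sv\|\big).$$
\end{Lemma}

\begin{proof}
Put $\psi=p-\sigma Z=\lambda\Psi-\eta$, so that $\sigma(Z,v)=(\mA p,Sv)-(\psi,v)$. We compare $\psi$ with
$$\psi_0=\lambda\mu\,(\tau-h)\ \mbox{on}\ V_\sigma,\qquad\psi_0=\lambda\Psi\ \mbox{on}\ \Omega\setminus V_\sigma .$$
We have $\Psi v\ge0$ in $\Omega$ and $(\tau-h)(v-v_h)\ge0$ in $V_\sigma$. Also $\int(\tau-h)v_h\,d\tau=-bh^2/2$. Therefore
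$$(\psi_0,v)=\mP(v)-\frac{b\lambda}2\int_\Sigma\mu h^2d\xi,$$
and it remains to estimate $(\psi-\psi_0,v)$.

On $V_\sigma$ we have $\psi-\psi_0=\lambda(\Psi-\mu\tau)-\big(\eta(\xi,\tau)-\eta(\xi,0)\big)$. Elsewhere $\psi-\psi_0=-\eta$. By \eqref{Taylor} and \eqref{Eta},
$$\E\int_{V_\sigma\cup\Gamma_\sigma}|\psi-\psi_0|\,dx\le C\lambda\tau_\sigma^{5/2}+C\sigma\tau_\sigma^{1+\gamma}=C\lambda^{11/5}+C\lambda^{(294+7n)/150}=o(\lambda^2).$$
Since $|v|\le b$, this settles the two layers.

On $\Omega_\sigma=\Omega\setminus(V_\sigma\cup\Gamma_\sigma)$ we have $d\ge\tau_\sigma/2$. Applying \eqref{Eta} to $x$ and a nearest point of $\Sigma\cup\Gamma$ gives
$$\frac{\sd\eta(x)}{\lambda d(x)}\le C\frac{\lambda^{1/2}}{\tau_\sigma}+C\frac\sigma\lambda\,\tau_\sigma^{\gamma-1}=C\lambda^{1/50}+C\lambda^{7n/150}\le C'\lambda^{1/50}.$$
By the Gaussian tail bound, $\E\int_{\Omega_\sigma}(|\eta|-\lambda^{101/100}d)^+dx$ tends to zero faster than any power of $\lambda$. Finally, \eqref{Cond} yields
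$$\int_{\Omega_\sigma}|\eta||v|\,dx\le C\lambda^{101/100}\|Sv\|+b\int_{\Omega_\sigma}\big(|\eta|-\lambda^{101/100}d\big)^+dx,$$
which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{ThmMain}}]
Statement (iii) was proved in Lemma~\ref{LemWeyl}. For the others we work on the event $\|h\|_\infty<\tau_\sigma$, whose probability tends to one. By Lemma~\ref{LemLLN}(c) with $L=cG$,
\begin{equation}\label{Ap}
\|\mA p-\lambda\mA\Psi-Aq\|=O_P(\sigma),\qquad\|\mA p\|=O_P(\lambda).
\end{equation}

\emph{Step 1: expansion of the cost.} Let $u\in\Uad$, $v=u-\ou$ and $y=y_{u+e_y}-\oy$. Up to a term independent of $u$, the cost $\mJ(u,e)$ equals $\frac12\|y+\lambda g_J\|^2-\sigma(Z,Ay)$. By \eqref{Lin}, replacing $Ay$ with $v$ causes an error of at most $C\sigma\|Z\|(\lambda+\|Sv\|)$. Lemma~\ref{LemNoise} now gives
\begin{equation}\label{Expand}
\mJ(u,e)=C_\sigma+\frac12\|y+\lambda g_J\|^2-(\mA p,Sv)+\mP(v)+o_P(\lambda)\big(\lambda+\|Sv\|\big),
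\end{equation}
where $C_\sigma$ does not depend on $u$, and the $o_P$ term is uniform in $u$.

\emph{Step 2: a competitor.} Fix $\varepsilon\in(0,1)$, take $\zeta$ from Lemma~\ref{LemOpt}, and put $v^\varepsilon=v_h+\lambda\chi\zeta$. For small $\sigma$, the support of $\zeta$ does not meet $V_\sigma$ and $\lambda\zeta\le b$. So $\ou+v^\varepsilon$ is feasible. Lemmas~\ref{LemOpt} and \ref{LemLayer} give
\begin{equation}\label{Comp}
\|Sv^\varepsilon+\lambda g-\mA p\|\le\varepsilon\lambda+o_P(\lambda),\qquad\mP(v^\varepsilon)\le\varepsilon\lambda^2 .
\end{equation}
In particular, $\|Sv^\varepsilon\|=O_P(\lambda)$.

\emph{Step 3: comparison.} From now on, $v=u_\sigma-\ou$ and $y=y_\sigma-\oy$. We insert \eqref{Expand} in $\mJ(u_\sigma,e)\le\mJ(\ou+v^\varepsilon,e)$. By \eqref{Equiv}, \eqref{Ap}, \eqref{Comp} and $\mP\ge0$, this gives $\|y\|^2\le O_P(\lambda)(\lambda+\|y\|)$. Hence
\begin{equation}\label{Apriori}
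\|y\|+\|Sv\|=O_P(\lambda).
\end{equation}
For both controls, \eqref{Lin} now allows us to replace the square in \eqref{Expand} with $\frac12\|Sv+\lambda g\|^2$, respectively $\frac12\|Sv^\varepsilon+\lambda g\|^2$, at the cost of $O_P(\lambda^3)$. We compare the two costs again and complete the square to obtain
\begin{align*}
\frac12\|Sv+\lambda g-\mA p\|^2+\mP(v)&\le\frac12\|Sv^\varepsilon+\lambda g-\mA p\|^2+\mP(v^\varepsilon)+o_P(\lambda^2)\\
&\le2\varepsilon\lambda^2+o_P(\lambda^2).
\end{align*}
The left side does not depend on $\varepsilon$. Using \eqref{Lin} once more, we conclude that
\begin{equation}\label{Key}
\|y+\lambda g_J-\mA p\|=o_P(\lambda),\qquad\mP(v)=o_P(\lambda^2).
\end{equation}

\emph{Step 4: the state.} By \eqref{Ap} and \eqref{Key},
$$y=\lambda(\mA\Psi-g_J)+Aq+o_P(\lambda)\quad\mbox{in}\ L^2(\Omega).$$
Lemma~\ref{LemLLN}(c) gives the limit of $\lambda^{-2}\|Aq\|^2$, and it gives $(Aq,\phi)=O_P(\sigma)$ for each fixed $\phi$. This proves (iv).

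\emph{Step 5: the adjoint state.} Write $\varphi_\sigma=w-\sigma Z$ as in \eqref{Adj}. By \eqref{Apriori}, both $\|w\|_\infty$ and $\|c_{u_\sigma}-c\|$ are $O_P(\lambda)$. Thus \eqref{Key} shows that
$$\mA(w-p)=(y+\lambda g_J-\mA p)+\sigma c_{u_\sigma}Z+(c-c_{u_\sigma})w$$
is $o_P(\lambda)$ in $L^2(\Omega)$. So $\|\varphi_\sigma-\lambda\Psi+\eta\|_\infty=\|w-p\|_\infty=o_P(\lambda)$, and (i) follows from Lemma~\ref{LemLLN}(a).

\emph{Step 6: the control.} By \eqref{Cond} and \eqref{Apriori}, $\|v\|_{L^1(\Omega)}=O_P(\lambda^{1/2})$ and
$$\|v\|_{L^1(\Omega\setminus(V_\sigma\cup\Gamma_\sigma))}\le\frac2{\tau_\sigma}\int_\Omega d\,|v|\,dx=O_P(\lambda^{13/25})=o_P(\lambda^{1/2}).$$
On $V_\sigma$ we apply \eqref{Bath} with the weight $|\tau-h|$. By \eqref{Key},
$$\|v-v_h\|^2_{L^1(V_\sigma)}\le C\lambda^{-1}\mP(v)=o_P(\lambda).$$
Since $v_h$ vanishes outside $V_\sigma$, we have shown that $\|v-v_h\|_{L^1(\Omega\setminus\Gamma_\sigma)}=o_P(\lambda^{1/2})$. For small $\sigma$ we have $V_\sigma\subset\omega\subset\Omega\setminus\Gamma_\sigma$, which gives the first limit in (ii). The second follows from $\|v_h\|_{L^1(\omega)}=b\int_\Sigma|h|$ and Lemma~\ref{LemLLN}(b). If $|\Psi|\ge c_1d$ near $\Gamma$, then \eqref{Bath} also gives $\|v\|^2_{L^1(\Gamma_\sigma)}\le C\lambda^{-1}\mP(v)=o_P(\lambda)$, so we may take $\omega=\Omega$.
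\end{proof}

\subsection{Pixel noise and an example}

The theorem extends to perturbations that lie in $L^2(\Omega)$, as in \cite{QW}, but do not tend to zero there. Cover $\R^N$ by a grid of cubes of side $\delta$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are constant on the intersection of each cube with $\Omega$. For $\sigma=\delta^{N/2}$, the values of $\sigma\Pi W$ on the cubes contained in $\Omega$ are independent standard normal variables.

\begin{Corollary}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold with $\sigma=\delta^{N/2}$, except that $e_J=\lambda g_J-\sigma\Pi W$. Then the conclusions of Theorem~\ref{ThmMain} hold as $\delta\to0$, with the same $\Psi$ and $h_\sigma$.
\end{Corollary}

\begin{proof}
In the cost and in \eqref{Adj}, the field $Z$ is replaced with $Z-Z'$, where $Z'(x)=W((I-\Pi)G_x)$. The functions $G_x$ are bounded in $W_0^{1,10/7}(\Omega)$, since $10/7<N/(N-1)$; see \cite{Sta}. We extend them by zero and apply the Sobolev--Poincar\'e inequality on each cube. This gives
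$$\sd Z'(x)=\|(I-\Pi)G_x\|\le C\delta^{1-N/5}\le C\delta^{2/5}.$$
By \eqref{Green}, $\|Z'\|_{C^{0,1/4}}=O_P(1)$. Inequality \eqref{Interp}, with $N$ in place of $n$, yields $\|Z'\|_\infty=O_P(\delta^{1/3})$. The ratio $\lambda^{3/2}/\sigma$ equals $\delta^{2/7}$ for $N=2$ and $\delta^{3/16}$ for $N=3$. Hence $\sigma\|Z'\|_\infty=o_P(\lambda^{3/2})$. By \eqref{Cond}, uniformly in $v\in\Uad-\ou$,
$$\sigma|(Z',v)|\le o_P(\lambda^{3/2})\|Sv\|^{1/2}\le o_P(\lambda)\big(\lambda+\|Sv\|\big).$$
So \eqref{Expand} remains valid, and the additional terms in Step~5 are $o_P(\lambda)$. The rest of the proof is unchanged.
\end{proof}

\begin{Example}
Let $\Omega$ be the unit ball of $\R^3$, $A=-\Delta$, $f=0$, $g_J=g_y=0$, $\alpha=0$ and $\beta=1$. Let $\ou$ be the indicator function of the concentric ball of radius $\rho\in(0,1)$. Then $r=2/3$ and $\kappa=4^{-2/3}/(6\sqrt3)$.

By uniqueness, $\Psi$ is radial. Write $\Psi(x)=\psi(|x|)/|x|$. Then $\|\Delta\Psi\|^2=4\pi\int_0^1(\psi'')^2dt$, the function $\psi$ vanishes at $0$, $\rho$ and $1$, and $\psi'(\rho)=\rho\mu$. For given $\mu$, this integral is minimized by
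$$\psi(t)=\frac{\mu t(t^2-\rho^2)}{2\rho}\ \ (t\le\rho),\qquad\psi(t)=\frac{\rho\mu(1-t)}2\Big(1-\frac{(1-t)^2}{(1-\rho)^2}\Big)\ \ (t\ge\rho).$$
This function has the required signs and a nonzero slope at $t=1$. Its energy is
$$4\pi\rho^2\Big(\frac{3\mu^2}{2\rho(1-\rho)}+\kappa\mu^{-2/3}\Big).$$
Minimization in $\mu$ gives $\mu^{8/3}=\frac29\kappa\rho(1-\rho)$ and $\theta=6\mu/(\rho(1-\rho))$. Theorem~\ref{ThmMain}(ii) applies with $\omega=\Omega$, so that in probability
$$\sigma^{-3/8}\|u_\sigma-\ou\|_{L^1(\Omega)}\to\frac{c_*\rho^2}{\big(\rho(1-\rho)\big)^{5/16}},\qquad c_*=8\sqrt{3\pi}\Big(\frac{2\kappa}9\Big)^{3/16}\approx10.04 .$$
\end{Example}

\subsection*{Conclusion}

For an attainable target with a smooth interior switching set in dimension two or three, white noise creates an adjoint state whose leading term is deterministic and nondegenerate on the switching set. This term determines the leading behavior of the state and, in the interior, of the control.

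Some questions remain open. Without the condition $|\Psi|\ge c_1d$ near $\Gamma$, we obtain the order of the $L^1$ error on all of $\Omega$ but not its constant, because a thin layer at $\Gamma$ might contribute. The Gaussian description of the control is proved in $L^1$ and not pointwise. Switching sets that have corners or meet $\Gamma$ are not covered.

\begin{thebibliography}{99}

\bibitem{ADH}{\sc A. Ahmad Ali, K. Deckelnick, M. Hinze}.
{\em Global minima for semilinear optimal control problems}, Comput. Optim. Appl., 65 (2016), pp.~261--288.

\bibitem{Cas}{\sc E. Casas}.
{\em Second order analysis for bang-bang control problems of PDEs}, SIAM J. Control Optim., 50 (2012), pp.~2355--2372.

\bibitem{CDJ}{\sc E. Casas, A. Dom\'inguez Corella, N. Jork}.
{\em New assumptions for stability analysis in elliptic optimal control problems}, SIAM J. Control Optim., 61 (2023), pp.~1394--1414.

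\bibitem{CWW}{\sc E. Casas, D. Wachsmuth, G. Wachsmuth}.
{\em Sufficient second-order conditions for bang-bang control problems}, SIAM J. Control Optim., 55 (2017), pp.~3066--3090.

\bibitem{Cha}{\sc S. Chatterjee}.
{\em A new perspective on least squares under convex constraint}, Ann. Statist., 42 (2014), pp.~2340--2381.

\bibitem{CW18}{\sc C. Christof, G. Wachsmuth}.
{\em No-gap second-order conditions via a directional curvature functional}, SIAM J. Optim., 28 (2018), pp.~2097--2130.

\bibitem{CW20}{\sc C. Christof, G. Wachsmuth}.
{\em Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators}, Appl. Math. Optim., 81 (2020), pp.~23--62.

\bibitem{AM}{\sc M. del \'Alamo, A. Munk}.
{\em Total variation multiscale estimators for linear inverse problems}, arXiv:1905.08515 (2019).

\bibitem{DJV}{\sc A. Dom\'inguez Corella, N. Jork, V. Veliov}.
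{\em Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations}, ESAIM Control Optim. Calc. Var., 28 (2022), Paper No.~79.

\bibitem{DW}{\sc A. Dom\'inguez Corella, G. Wachsmuth}.
{\em Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418 (2023).

\bibitem{FJ}{\sc F. Fuica, N. Jork}.
{\em On quantitative sufficient second-order optimality conditions for elliptic optimal control problems}, arXiv:2608.14525 (2026).

\bibitem{GT}{\sc D. Gilbarg, N.~S. Trudinger}.
{\em Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{Hor}{\sc L. H\"ormander}.
{\em The spectral function of an elliptic operator}, Acta Math., 121 (1968), pp.~193--218.

\bibitem{HKR}{\sc P. Hungerl\"ander, B. Kaltenbacher, F. Rendl}.
{\em Regularization of inverse problems via box constrained minimization}, arXiv:1807.11316 (2018).

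\bibitem{MT}{\sc E. Mammen, A.~B. Tsybakov}.
{\em Asymptotical minimax recovery of sets with smooth boundaries}, Ann. Statist., 23 (1995), pp.~502--524.

\bibitem{Mao}{\sc Y. Mao}.
{\em Reconstruction of binary functions and shapes from incomplete frequency information}, arXiv:1104.0446 (2011).

\bibitem{QW}{\sc N.~T. Qui, D. Wachsmuth}.
{\em Stability for bang-bang control problems of partial differential equations}, Optimization, 67 (2018), pp.~2157--2177. Numbering refers to the arXiv version of July 2017.

\bibitem{See}{\sc R.~T. Seeley}.
{\em Complex powers of an elliptic operator}, Proc. Sympos. Pure Math., 10 (1967), pp.~288--307.

\bibitem{SH}{\sc M. Slawski, M. Hein}.
{\em Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization}, Electron. J. Stat., 7 (2013), pp.~3004--3056.

\bibitem{Sta}{\sc G. Stampacchia}.
{\em Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier, 15 (1965), pp.~189--257.

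\bibitem{TXH}{\sc C. Thrampoulidis, W. Xu, B. Hassibi}.
{\em Symbol error rate performance of box-relaxation decoders in massive MIMO}, IEEE Trans. Signal Process., 66 (2018), pp.~3377--3392.

\bibitem{Tro}{\sc F. Tr\"oltzsch}.
{\em Optimal Control of Partial Differential Equations. Theory, Methods and Applications}, American Mathematical Society, Providence, RI, 2010.

\end{thebibliography}
\end{document}
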